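# Likelihood Ratio of Multilayer Perceptrons up to a Bounded Term

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper determines, up to a term bounded in probability, the likelihood ratio of a multilayer perceptron that has more hidden units than the true function needs. The weights are unrestricted, the noise is Gaussian, and the scalar input has a density bounded above and below on an interval. Every two redundant units contribute $\log n+\frac32\log\log n$. If the number of redundant units is odd and at least three, the last one adds $\frac52\log\log n+\log\log\log n$. The expansion for a single redundant unit is also obtained. As a consequence, a necessary and sufficient condition is given for a penalty per hidden unit to select the true network size consistently.

## 1 Introduction

This paper studies the maximum of the log likelihood ratio of a perceptron with $H$ hidden units when the true function needs only $K<H$ of them. The true parameter is then unidentifiable, and the chi-square theory does not apply.

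On a compact parameter space, the statistic typically converges to a functional of a Gaussian process ([3], [7]). Without compactness it can diverge, as Hartigan ([2]) found for normal mixtures. Fukumizu ([1]) proved divergence for perceptrons. His main theorem, which extends Hagiwara et al. ([4]), assumes $r=H-K\ge2$. It shows that the statistic exceeds $\delta\log n$, for some unspecified $\delta>0$, with probability bounded away from zero. Upper bounds of order $\log n$ and the influence of the size of the weights are studied in [5] and [6]. These results concern the order of growth.

We obtain every divergent term. Let $\log_j$ denote the $j$-fold iterated logarithm. For $r\ge2$ the statistic equals

$$
\Big\lfloor \frac r2\Big\rfloor\Big(\log n+\frac32\log_2n\Big)+\mathbf 1_{\{r\text{ odd}\}}\Big(\frac52\log_2n+\log_3n\Big)+O_p(1),
$$

and for $r=1$ it equals $\log_2n+\frac12\log_3n+\log_4n+O_p(1)$. The network model is that of [1], with an arbitrary true function and no bound on any weight. Our assumptions on the noise and the input are narrower than those of [1].

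The coefficients have a simple interpretation. Two units form a bump with five free parameters, which can be placed at about $n$ locations. A third unit attaches a long plateau to the bump. This adds three parameters, about $\log n$ scales for the length of the plateau, and about $\log_2n$ scales for the width of its edge. The main work is to show that nothing does better, although large weights may cancel each other and a network may be huge between the sample points.

Section 2 controls these effects by inequalities for exponential sums. Section 3 gives bounds for Gaussian suprema, and Section 4 proves the theorem.

## 2 Perceptrons on a Random Design

### 2.1 Preliminaries

The model is $\varphi(x;\theta)=\sum_{j=1}^Hb_j\tanh(a_jx+c_j)+d$ with $\theta\in\mathbb R^{3H+1}$. The following conditions are assumed throughout.

**[Conditions on the regression model (RM)]**

1. The data $(X_i,Y_i)$ are i.i.d. and $Y_i=\varphi_0(X_i)+\xi_i$, where $\xi_i$ is standard normal and independent of $X_i$.
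2. $X_i$ has a density on $[0,1]$ that is bounded away from zero and infinity.
3. $\varphi_0$ is realized with $K\ge0$ hidden units and with no fewer.

We stretch the input axis by the factor $n$, so that the *design points* are $x_i=nX_i\in[0,n]$. The *unit* with *center* $t\in\mathbb R$ and *width* $w>0$ is
$$s_{t,w}(x)=\{1+e^{-(x-t)/w}\}^{-1}.$$
A *network* is a constant plus a linear combination of units. The model consists of the networks with at most $H$ units. All networks below have a number of units bounded in terms of $H$. The positive constants $c,C$ may change from line to line, and depend only on $H$, $\varphi_0$ and the input density.

For $E\subset\mathbb R$, put $\langle g,h\rangle_E=\sum_{x_i\in E}g(x_i)h(x_i)$, with norm $\|\cdot\|_E$, and
$$L_E(h)=\langle\xi,h\rangle_E-\tfrac12\|h\|_E^2 .$$
We omit $E$ when $E=[0,n]$. The likelihood ratio is
$$
T_n(H)=\sup_\theta L\big(\varphi(\cdot;\theta)-\varphi_0\big).\tag{1}
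$$

### 2.2 Regular cells

The design is *$\eta$-regular* on an interval $J\subset[0,n]$ if every subinterval $J'$ of length at least $\eta$ contains between $c_0|J'|$ and $C_0|J'|$ design points. For suitable $c_0,C_0$, this fails with probability at most $C(1+|J|)e^{-c\eta}$, by Chernoff's bound on pieces of length about $\eta/3$.

A *cell* is an interval $I=[z,z+\ell)$, where $\ell\ge\ell_0$ is a power of two, $\ell_0$ is a large fixed power of two, and $z\in\ell\mathbb Z\cap[0,n]$. Put $I^*=[z-3\ell,z+3\ell]\cap[0,n]$. The cell is *regular* if, for every cell $I'\supseteq I$, the design is $(\log|I'|)^2$-regular on $I'^*$. This fails with probability at most $Ce^{-c(\log\ell)^2}$.

Let $R(x)$ be the length of the smallest regular cell containing $x$. Put $\kappa(I)=\ell$ if $\ell=\ell_0$ or a half of $I$ is not regular, and $\kappa(I)=\log\ell$ otherwise. For every $m$,
$$
E\,R(x)^m\le C_m,\qquad E\,\kappa(I)^m\le C_m(\log\ell)^m.\tag{2}
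$$
For a regular cell with $\ell\le n$, counting points in the cells that contain it gives
$$
\sum_ie^{-|x_i-t|/\omega}\le C\omega\qquad\big(|t-z|\le2\ell,\ \omega\ge(\log\ell)^2\big).\tag{3}
$$

With probability tending to one, the design is $(\log n)^2$-regular on $[0,n]$ and $R\le n^{1/10}$ everywhere. We work on this event, with $n$ large. Probabilities are conditional on the design unless we average over it.

### 2.3 Pointwise bounds

We use two inequalities for real exponential sums $P(x)=\sum_{j\le N}c_je^{\lambda_jx}$.

- **(E1)** (Turán's first main theorem, [8].) If all $\lambda_j\le0$ and $\alpha<\beta\le x$, then $|P(x)|\le C_N\big(\frac{x-\alpha}{\beta-\alpha}\big)^N\max_{[\alpha,\beta]}|P|$.
- **(E2)** (Borwein and Erdélyi, [9], Theorem 1.) If $|P|\le y$ on $[x-\delta,x+\delta]$ outside a set of measure $\delta/2$, then $|P(x)|\le C_Ny$. The exponents are arbitrary.

A network and its derivative can be written as $h=P/Q$ and $h'=P_1/Q^2$. Here $Q=\prod_j(1+e^{-(x-t_j)/w_j})$, and $P,P_1$ are exponential sums with at most $C$ terms. A nonzero sum with $N$ terms has fewer than $N$ real zeros, so $h$ has at most $C$ monotone pieces.

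Suppose that all widths are at least $\gamma|J|$. Then $Q$ varies by a bounded factor on $J$, and the exponents of $P$ are $O(1/|J|)$. Multiplying $P$ by a suitable exponential and using (E1) in both directions gives
$$
\sup_J|h|\le C_\gamma\sup_{J'}|h|\quad\text{for every interval }J'\subset J\text{ with }|J'|\ge\gamma|J|.\tag{4}
$$
Suppose instead that all centers are at most $\alpha$, all widths are at most $\omega$, and $h(+\infty)=0$. Then $1\le Q\le C$ on $[\alpha,\infty)$, and the exponents of $P$ are at most $-1/\omega$. Hence
$$
|h(x)|\le C\Big(\frac{x-\alpha}{\beta-\alpha}\Big)^Ce^{-(x-\beta)/\omega}\sup_{[\alpha,\beta]}|h|\qquad(x\ge\beta>\alpha).\tag{5}
$$
Mirror images of one-sided statements will be used without comment.

A unit is *sharp in $J$* if $t\in J$ and $w\le|J|$.

**Lemma 1.** *There are constants $c_1,C_1$ with the following property. Let the design be $\eta$-regular on an interval $J$ with midpoint $x_0$ and $|J|\ge C_1\eta$. Let $h$ be a network and $\mu=\|h\|_J/\sqrt{|J|}$.*

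*(a) If all widths are at least $\gamma|J|$, then $\sup_J|h|\le C_\gamma\mu$.*

*(b) If at most one unit is sharp in $J$, then $|h(x_0)|\le C\mu$. If this unit satisfies $w+|t-x_0|\le c_1|J|$, its coefficient satisfies $|b|\le C\mu$.*

*(c) If all centers are at most $\inf J$, all widths are at most $|J|$, and $h(+\infty)=0$, then $|h(x)|\le C\mu e^{-(x-x_0)/(2|J|)}$ for $x\ge x_0$.*

*Proof.* The set $\{x\in J:|h(x)|>y\}$ consists of at most $C$ intervals and contains at most $\|h\|_J^2/y^2$ design points. Its measure is therefore at most $C\eta+C\|h\|_J^2/y^2$. Thus $|h|\le C\mu$ outside at most $C$ intervals of total length $|J|/16$. In particular, this bound holds on an interval of length $c|J|$ in the left half of $J$. Now (4) gives (a), and (5) gives (c).

For (b), suppose first that no unit is sharp. On $J$, each factor of $Q$ is within a constant factor of a single exponential, possibly a constant. So $|h|$ and $|h'|$ are comparable to absolute values of exponential sums. By (E2), $|h|\le C\mu$ on the middle half of $J$. By piecewise monotonicity, the integral of $|h'|$ over that half is at most $C\mu$. Markov's inequality and (E2) then give $|h'|\le C\mu/|J|$ on the middle quarter.

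Next let $h=g+bs_{t,w}$, where $g$ has no sharp unit and $w+|t-x_0|\le c_1|J|$. On the middle quarter we have $|g|+|J||g'|\le C(\mu+|b|)$. Each of the intervals $x_0\pm[2c_1|J|,3c_1|J|]$ contains a design point where $|h|\le C\mu/\sqrt{c_1}$. The values of $s_{t,w}$ at these two points differ by at least $\tanh\frac12$. Hence
$$|b|\le C\mu/\sqrt{c_1}+Cc_1(\mu+|b|).$$
For small fixed $c_1$, this gives $|b|\le C\mu$ and then $|h(x_0)|\le C\mu$.

Finally, if $w+|t-x_0|>c_1|J|$, no unit is sharp in the concentric interval of length $c_1|J|/2$, and the first case applies there. ∎

A *bump* is a network that vanishes at $\pm\infty$. A unit is *at $(z,\ell)$* if $|t-z|\le2\ell$ and $w\le\ell$, and a bump is at $(z,\ell)$ if all its units are. Let $v$ be such a bump, and let the design be $\eta$-regular on $J=[z-3\ell,z+3\ell]\subset[0,n]$ with $\ell\ge C_1\eta$. Lemma 1(c) gives
$$
|v(x)|\le C\ell^{-1/2}\|v\|_Je^{-|x-z|/(2\ell)}\qquad(x\notin J).\tag{6}
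$$
Whenever (3) is available with $t=z$ and $\omega=\ell$, it follows that
$$
\|v\|\le C\|v\|_J.\tag{7}
$$

### 2.4 Slow units and pairs of fast units

Fix $c_2\in(0,1)$ such that the units of $\varphi_0$ have widths at least $2c_2n$. A unit is *slow* if $w\ge c_2n$, and *fast* otherwise. A network is slow if all its units are.

The next lemma is related to the boundedness theorem of Bioli et al. ([10]), in which the approximating networks have the same size as the limit. Their proof also separates off the degenerate units and clears denominators. The identification of units by their poles is as in Fefferman ([11]).

**Lemma 2.** *There is $\delta>0$ such that, for large $n$, every $f$ in the model with $\|f-\varphi_0\|^2\le\delta n$ has at least $K$ slow units.*

*Proof.* Otherwise there is a sequence of designs and counterexamples $f_n$ such that $h_n=f_n-\varphi_0$ satisfies $\|h_n\|^2=o(n)$. Return to the original scale $[0,1]$. Along a subsequence, all centers and widths converge in the extended real line. Take a compact interval $J\subset(0,1)$ containing no limit center. By Lemma 1(b), $h_n\to0$ uniformly on $J$.

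Write $h_n=m_n+v_n^-+v_n^+$. Here $v_n^-$ collects the units with $w\to0$ centered to the left of $J$, with a constant added so that it vanishes at $+\infty$. The term $v_n^+$ is defined symmetrically. Let $J_1,J_2,J_3$ be the thirds of $J$, and put
$$A^-=\sup_{J_1}|v_n^-|,\qquad A^+=\sup_{J_3}|v_n^+|,\qquad M=\sup_J|m_n|.$$
By (5), $v_n^-=o(A^-)$ on $J_2\cup J_3$, and $v_n^+=o(A^+)$ on $J_1\cup J_2$. Thus $A^\pm\le M+o(1+A^\mp)$. Applying (4) with $J'=J_2$ gives $M=o(1+A^-+A^+)$. Hence $M\to0$.

Write $m_n=P_n/Q_n$, normalizing each factor of $Q_n$ to the form $1-\zeta+\zeta e^{-x/w}$ with $\zeta\in[0,1]$. Along a subsequence, $Q_n$ converges locally uniformly in $\mathbb C$ to an entire function $Q$ with $Q(0)=1$. The sums $P_n$ tend to zero on $J$, and they solve monic linear differential equations of fixed order with bounded constant coefficients. Their Cauchy data tend to zero, since otherwise normalization and passage to a limit would give a nonzero entire function vanishing on $J$. So $m_n\to0$ locally uniformly off the zeros of $Q$.

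The unit $s_{t,w}$ has poles at $t+i\pi kw$, $k$ odd, with residue $w$. Fix a true unit $(t^0,w^0)$, with coefficient $b^0\neq0$. For $\omega\in(0,\infty)$, let $B_n(\omega)$ be the sum of $bw$ over the units of $m_n$ that converge to $(t^0,\omega)$. Integration over a small circle around $t^0+i\pi\omega$ gives
$$\sum_{k=1,3,5,\dots}B_n(\omega/k)\to0.$$
Only finitely many limit widths occur, so induction from the smallest gives $B_n(\omega)\to0$ for every $\omega$. If no unit of $f_n$ converged to $(t^0,w^0)$, we would have $B_n(w^0)=-b^0w^0\ne0$. Each of the $K$ distinct true units is therefore the limit of a unit of $f_n$, a contradiction. ∎

The *span* of two units is $|t_1-t_2|+w_1+w_2$. Among the fast units of a network that are centered in $[0,n]$, repeatedly remove a pair of smallest span until at most one unit remains. For the $j$th pair, let $\ell_j$ be the smallest power of two that is at least $\max(1,\text{span})$. Let $z_j$ be its first center, rounded down to $\ell_j\mathbb Z$. The list of the $(z_j,\ell_j)$ is the *configuration* of the network. Each entry has at most $Cn$ possible values.

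**Lemma 3.** *Put $D(x)=\min\{x,\ n-x,\ c_2n,\ \min_j(\ell_j+|x-z_j|)\}$. At the design points,*
$$|h|\le\|h\|F,\qquad\text{where } F=C(1+D)^{-1/2}\log n,$$
*and $\|F\|\le(\log n)^3$.*

*Proof.* If $D(x_i)\le20C_1(\log n)^2$, use $|h(x_i)|\le\|h\|$. Otherwise let $J$ be centered at $x_i$ with length $D(x_i)/20$. Two units sharp in $J$ would be fast and would have span at most $3|J|$. The first removed pair containing one of them would also have span at most $3|J|$. This gives $\ell_j+|x_i-z_j|\le16|J|<D(x_i)$, which is impossible. So Lemma 1(b) applies. The bound on $\|F\|$ holds because an interval of length one contains at most $C(\log n)^2$ design points. ∎

## 3 Supremum of the Likelihood Ratio over a Cone

### 3.1 Upper bounds

For a cone $\mathcal A$ of vectors, let $N(\mathcal A,\varepsilon)$ be the $\varepsilon$-covering number of $\{h\in\mathcal A:\|h\|\le1\}$. Let $\bar\Phi$ be the standard normal tail function. The following is a variant of a bound of Talagrand ([12]).

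**Proposition 1.** *Let $y\ge1$, and suppose $N(\mathcal A,\varepsilon/\sqrt y)\le N_0\varepsilon^{-d}$ for all $0<\varepsilon\le1$. Then*
$$\operatorname{Prob}\big(\sup_{\mathcal A}L\ge y\big)\le C_dN_0\,y^{-1}e^{-y}.$$

*Proof.* Put $u=\sqrt{2y}$ and $Z_v=\langle\xi,v\rangle$, and let $V$ be the set of unit vectors of $\mathcal A$. The event in question is $\sup_VZ_v\ge u$. Multiply a $\delta$-separated subset of $V$ by the numbers $1,1-\delta/2,1-\delta,\dots$ that lie in $[\frac12,1]$. The result is a $\delta/2$-separated set with at least $1/\delta$ times as many points. So $V$ has $2^{-j}/u$-nets $V_j\subset V$ with $|V_j|\le CN_0u^{-1}2^{jd}$.

Put $u_j=u-2^{-j/2}/u$. On the event, there is a first $j\ge0$ for which some $v\in V_j$ has $Z_v>u_j$. If $j\ge1$, a nearest point $v'\in V_{j-1}$ has $Z_{v'}\le u_{j-1}$. Given a value $Z_v>u_j$, the variable $Z_{v'}$ has mean at least $u_j-2^{1-2j}/u$ and standard deviation at most $2^{1-j}/u$. The conditional probability of $Z_{v'}\le u_{j-1}$ is thus at most $Ce^{-c2^j}$. Sum over $v$ and $j$, using $\bar\Phi(u_j)\le Cu^{-1}e^{-y}$. ∎

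The real exponential field is o-minimal ([13]). In an o-minimal structure, a definable family of sets with $d$ parameters cuts out $O(m^d)$ subsets of any $m$-point set. This bound is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski; see [14], Theorem 1.1. Applying it to the inequalities $h(x)\ge y$, with $y$ on a grid, gives the following fact.

- **(V)** Consider a family of networks with $d$ free parameters, the others being fixed or determined by a linear constraint. Take the members whose values at $m$ given points lie in given intervals of bounded length. For $\varepsilon\le1$, they split into at most $C(m/\varepsilon)^d$ classes, within which these values differ by at most $\varepsilon$.

The constant is uniform in the fixed parameters, which can be treated as object variables.

A *piecewise network* equals a network on each of at most $H+1$ disjoint intervals and vanishes elsewhere. By the same theorem, these functions form a VC-subgraph class. Those with $|g|\le F$ therefore have $\varepsilon$-covering number at most $C(1+\|F\|/\varepsilon)^C$ ([15], Theorem 2.6.7). Proposition 1 gives, for piecewise networks $g$ and $y\ge0$,
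$$
\operatorname{Prob}\big(\sup\{L(g):|g|\le\|g\|F\}\ge y\big)\le C(1+\|F\|)^C(1+y)^Ce^{-y}.\tag{8}
$$
We call $F$ an *envelope*. Only its values at the design points matter.

### 3.2 Lower bounds

Hartigan ([2]) and Fukumizu ([1]) obtain lower bounds from many nearly uncorrelated directions. We need directions at distance of order $1/u$ from each other, and use the standard second moment method.

**Proposition 2.** *Let $V$ be a finite family of unit vectors and $u>0$. Suppose that, for every $v\in V$,*
$$
\sum_{v'}\exp\{-u^2\|v-v'\|^2/8\}\le B,\tag{9}
$$
*where $v'$ runs over the members of $V$ whose support meets that of $v$. With $m=|V|\bar\Phi(u)$,*
$$\operatorname{Prob}\big(\max_VZ_v>u\big)\ge m/(m+B).$$

*Proof.* Disjoint supports give independent variables. In general,
$$\operatorname{Prob}(Z_v>u,\,Z_{v'}>u)\le\bar\Phi\big(2u/\|v+v'\|\big)\le\bar\Phi(u)e^{-u^2\|v-v'\|^2/8}.$$
So the number of exceedances has mean $m$ and second moment at most $m^2+Bm$. Apply the Cauchy–Schwarz inequality. ∎

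## 4 Expansion of the Likelihood Ratio

Define $\tau_0=0$,
$$
\begin{aligned}
\tau_1&=\log_2n+\tfrac12\log_3n+\log_4n,\\
\tau_2&=\log n+\tfrac32\log_2n,\\
\tau_3&=\log n+4\log_2n+\log_3n,
\end{aligned}
$$
and $\tau_r=\tau_{r-2}+\tau_2$ for $r\ge4$.

**Theorem 1.** *Under [RM], for every fixed $K\ge0$ and $r\ge0$,*
$$T_n(K+r)=\tau_r+O_p(1).$$

**Remark.** By rescaling, the theorem holds for any compact input interval and any known noise variance. If the variance is estimated under both hypotheses, the statistic is $-\frac n2\log(1-2T_n/\|\xi\|^2)=T_n+o_p(1)$, and the expansion is unchanged.

**Corollary 1.** *Let $H\ge K+2$ and $0\le\nu_n=o(n)$. Let $\hat K$ maximize the penalized likelihood $T_n(k)-k\nu_n$ over $0\le k\le H$. Under [RM], $\operatorname{Prob}(\hat K=K)\to1$ if and only if*
$$\nu_n-\tfrac12\log n-\tfrac34\log\log n\to+\infty.$$

*Proof of Theorem 1.* Put $p=\lfloor r/2\rfloor$. With probability tending to one, every sum of the noise over $m$ consecutive design points is at most $3\sqrt{m\log n}$ in absolute value. Summation by parts then gives, for every network $g$ and every interval $W$ with $|W|\ge(\log n)^2$,
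$$
|\langle\xi,g\rangle_W|\le C\sup_W|g|\,\sqrt{|W|\log n}.\tag{10}
$$
Parts (a)–(d) below prove the upper bound, and parts (e)–(g) the lower bound. Lemmas 4–6 are in the Appendix.

**(a) Localization.** Let $h=f-\varphi_0$ with $f$ in the model. There are at most $n^C$ configurations. By Lemma 3 and (8), with probability tending to one,
$$
\langle\xi,h\rangle\le C\sqrt{\log n}\,\|h\|\quad\text{for all such }h.\tag{11}
$$
Thus $L(h)\ge0$ implies $\|h\|^2\le C\log n$. By Lemma 2, such an $h$ has at most $r$ fast units, and so at most $p$ pairs.

If $r=0$, then $h$ is slow. Lemma 1(a) and (8) give $T_n(K)=O_p(1)$. They also give $\sup_{[0,n]}|h|=O_p(n^{-1/2})$, uniformly over $L(h)\ge0$.

Let $r\ge2$, and put $\Lambda=(\log n)^A$ with $A\ge2$. Call a configuration *good* if it has $p$ pairs, all $\ell_j\le\Lambda$, and the points $0,z_1,\dots,z_p,n$ are at least $n/\Lambda$ apart. At most $Cn^p/\Lambda$ configurations with at most $p$ pairs are not good. For each of them, (8) bounds the probability of reaching $L\ge p\log n$ by $(\log n)^Cn^{-p}$, with $C$ independent of $A$. Fix $A$ larger than this $C$. Since $\tau_r>p\log n$, it remains to consider $h$ with a good configuration and $\|h\|^2\le C\log n$.

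**(b) Separation of the bumps.** The *cell of a pair* is the smallest regular cell that contains its first center and has length at least its span. Let $I_1,\dots,I_p$ be the cells of the pairs of $h$. Their lengths are at most $n^{1/10}$. From now on $z_j$ denotes the left end of $I_j$. The smallest gap $\Delta$ among $0,z_1,\dots,z_p,n$ is at least $n/(2\Lambda)$.

At most one fast unit is unpaired, and only if $r$ is odd. There are two cases.

- *Case I.* There is no such unit, or it satisfies $w+|t-z_j|\le n/\Lambda^4$ for some $j$. In the latter event, join it to the $j$th pair. Put $\lambda=n/\Lambda$.
- *Case II.* There is such a unit, and $w+|t-z_j|>n/\Lambda^4$ for all $j$. Call it *free*, and put $\lambda=n/\Lambda^4$.

Put $\rho=\lambda/\Lambda^2$, $W_j=[z_j-\rho,z_j+\rho]$ and $U=[0,n]\setminus\bigcup_jW_j$. Write the contribution of the $j$th group of two or three units as $v_j+B_js_j$, where $v_j$ is a bump and $s_j$ is the first unit of the pair. Let $g=h-\sum_jv_j$.

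In an interval of length $\lambda/10$ centered in $W_j$, only the unit $s_j$ of $g$ can be sharp. Lemma 1(b) gives
$$
\sup_{W_j}|g|+|B_j|\le C\|g\|/\sqrt\lambda,\qquad\|g\|_{W_j}\le C\|g\|/\Lambda.\tag{12}
$$
The bump $v_j$ has scale at most $2\rho/\Lambda$, so (6) gives $|v_j|\le n^{-10}\|v_j\|$ outside $W_j$. With $\beta=\max_j\|v_j\|$, we get $\beta\le\|h\|+C(\|h\|+\beta)/\Lambda$. Hence $\beta$ and $\|g\|$ are $O(\sqrt{\log n})$. By (10) and (12), the effect of $g$ on $L_{W_j}$ is $O(\log n/\Lambda)$. Therefore, uniformly in $h$,
$$
L(h)=\sum_{j=1}^pL_{W_j}(v_j)+L_U(h)+o(1),\qquad L_U(h)=L_U(\tilde g)+o(1),\tag{13}
$$
where $\tilde g$ is $g$ with each $s_j$ replaced by $\mathbf 1_{(z_j,\infty)}$.

Fix the case, the cells, and the index of the triple if there is one. Let $G_j$ be the supremum of $L_{W_j}$ over all bumps of the type allowed for $v_j$. Let $S$ be the supremum of $L_U$ over functions that are slow networks on each component of $U$, plus a multiple of one common unit in Case II. The variables $G_1,\dots,G_p,S$ use disjoint sets of noise variables and are independent.

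Put $\bar G_j=G_j-\tau_2$ for a pair and $\bar G_j=G_j-\tau_3$ for a triple. Since $\|v_j\|\le2\|v_j\|_{W_j}$, Lemma 6 and Proposition 1 give
$$
\operatorname{Prob}(\bar G_j\ge y)\le C\kappa(I_j)^Cn^{-1}e^{-y}\qquad(|y|\le\tfrac12\log n).\tag{14}
$$
We also have
$$
\operatorname{Prob}(S\ge y)\le B(1+y)^Ce^{-y}\qquad(y\ge0).\tag{15}
$$
In Case I this holds with $B=C$, by Lemma 1(a) and (8).

In Case II, apply Lemma 4 on each component of $U$. The resulting envelope is determined by the dyadic sizes, truncated to $[1,n]$, of $w$ and of the signed distances from $t$ to the endpoints of $U$. This divides the range of $w$ and the range of $t$ into $O(\log n)$ classes each. So (15) holds with $B=C(\log n)^2\sum_\alpha R(\alpha)^C$, where $\alpha$ runs over these endpoints.

**(c) A truncated union bound.** Fix a large $M$. We first bound $L_U(h)$ crudely.

In Case I, a component of $U$ with length in $(2^{-i-1}n,2^{-i}n]$ lies in one of $2^i$ fixed intervals of length $2^{1-i}n$. By Lemma 1(a), the constant $C(2^i/n)^{1/2}$ on that interval is an envelope, and it has bounded norm. Apply (8) with $y=2i+M/(p+1)$, and sum over the intervals and over $i$. Outside an event whose probability tends to zero as $M\to\infty$, we obtain, for all choices of cells,
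$$S\le\Theta:=M+C\log(n/\Delta).$$

In Case II, Lemma 3 bounds $|h|\mathbf 1_U$ by one fixed function of norm at most $(\log n)^C$, because $D(x)\ge c\min(x,n-x,\rho)$ on $U$. For $\|h\|_U\ge1$, use (8). For $\|h\|_U\le1$, Dudley's entropy bound gives $E\sup\langle\xi,h\rangle_U\le C\sqrt{\log_2n}$. Thus, with probability tending to one,
$$L_U(h)\le\Theta:=C\log_2n.$$

By (2), $\sum_IE\kappa(I)^C\le Cn$, the sum being over cells of length at most $n^{1/10}$. By (14), all $\bar G_j$, for all cells, are at most $M$ outside an event of averaged probability $Ce^{-M}$.

For fixed cells and $x\ge0$, consider the event
$$\max_j\bar G_j\le M,\qquad\sum_j\bar G_j+\min(S,\Theta)\ge x.$$
On it, each $\bar G_j\ge-\Theta-pM$, which lies in the range of (14). The vector of integer parts of the $p+1$ summands takes at most $C(M+\Theta)^{p+1}$ values, each with sum at least $x-p-1$. By independence, (14) and (15), the event has probability at most
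$$
CB(M+\Theta)^Ce^{-x}n^{-p}\prod_j\kappa(I_j)^C.\tag{16}
$$
Average (16) over the design by (2) and Hölder's inequality, and sum over the cells.

For given lengths, at most $C2^{-i}\prod_j(n/|I_j|)$ admissible choices have $\Delta\le2^{-i}n$. Also $\sum_\ell(\log\ell)^C/\ell$ converges over powers of two. So the total in Case I is at most $CM^Ce^{-x}$.

In Case II the total is at most $C(\log n)^2(\log_2n)^Ce^{-x}$, which tends to zero for $x=\frac94\log_2n$. In that case $r$ is odd, and $p\tau_2+\frac94\log_2n<\tau_r$.

Choosing first $M$ and then $x$ large, (13) proves the upper bound for $r\ge2$.

**(d) Upper bound for $r=1$.** Here $h$ is a slow network plus a multiple of one unit. Apply Lemma 4 to $J=[0,n]$, and put $\lambda=\min(\lambda^-,\lambda^+)$. By (2), $R(0)$ and $R(n)$ are $O_p(1)$. The cases $\lambda\le\log n$ and $\lambda\ge n/(\log n)^3$ involve $O(\log_2n)$ envelopes of norm $O_p(1)$. By (8), they contribute $O_p(\log_3n)$.

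In the remaining range, suppose $\lambda=\lambda^-$; the other end is treated in the same way. Lemma 4 gives $h=m+v$ with $m$ slow and
$$|\langle m,v\rangle|\le C\log n\,\sqrt{R(0)\lambda/n}=o_p(1).$$
So $L(h)\le L(v)+O_p(1)$. With probability tending to one $R(0)<\log n$, and then $v$ belongs to the cone $\mathcal A_1(\lambda)$ of Lemma 6. Sum Proposition 1 over the $O(\log n)$ values of $\lambda$. For $y=\tau_1+M$, the probability that some $L(v)\ge y$ is at most $C(\log n)\,y^{1/2}(\log y)\,e^{-y}\le Ce^{-M}$.

**(e) A family of bumps.** Let $\psi_\vartheta=s_{t_1,w_1}-s_{t_2,w_2}$, where $\vartheta=(t_1,w_1,t_2,w_2)$ lies in a small cube around $\vartheta_0=(0,1,1,1)$. The function $\psi_\vartheta$ and its four partial derivatives are $O(e^{-|x|/2})$.

At $\vartheta_0$ these five functions are linearly independent. Indeed, in a vanishing combination, the coefficient of the double pole at $i\pi k$ is affine in $k$ and vanishes for every odd $k$. The same holds at $1+i\pi k$. This removes the four derivatives, and $\psi_{\vartheta_0}\ne0$.

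Hence there are points $y_1,\dots,y_5$ and $\delta>0$ such that the map $(b,\vartheta)\mapsto(b\psi_\vartheta(y_i'))_{i\le5}$ is bi-Lipschitz near $(1,\vartheta_0)$, uniformly over $|y_i'-y_i|\le\delta$. Call an integer $z$ a *site* if each $z+y_i$ is within $\delta$ of a design point and $\sum_ie^{-|x_i-z|/4}\le C'$.

Any fixed subinterval of $(0,1)$, after stretching, contains at least $cn$ sites with probability tending to one. To see this, note that the number of integers with the first property has mean at least $cn$. Its variance is $O(n)$ by the Efron–Stein inequality. At most $Cn/C'$ integers violate the second property, and we take $C'$ large.

Let $e_{z,\vartheta}$ be $\psi_\vartheta(\cdot-z)$, restricted to $|x-z|\le(\log n)^2$ and normalized. At a site, the normalizing constant is bounded above and below and is Lipschitz in $\vartheta$. After shrinking the cube, the bi-Lipschitz property gives
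$$
\|e_{z,\vartheta}-e_{z,\vartheta'}\|\ge c|\vartheta-\vartheta'|.\tag{17}
$$
Also $|\langle e_{z,\vartheta},e_{z',\vartheta'}\rangle|\le Ce^{-|z-z'|/4}$. By keeping a fixed fraction of the sites, we make this at most $\frac14$ for $z\ne z'$.

**(f) A family of plateaus.** Let $u\to\infty$ with $u^2\le C\log n$. Take powers of four $\ell\in[n^{1/50},n^{1/25}]$ and $\omega\in[\ell/u,\ell/\sqrt u]$. In each box $[\ell,2\ell]\times[\omega,2\omega]$, take a grid of mesh $\sqrt{\ell\omega}/u$. The union $\Gamma$ of these grids satisfies
$$|\Gamma|\asymp u^2\log u\,\log n.$$
For $\theta=(t,w)\in\Gamma$, let $\chi_{z,\theta}$ be $1-s_{z+t,w}$, restricted to $[z+\ell u^{-10},z+3\ell]$ and normalized. The normalizing constant is of order $\sqrt\ell$.

If $\theta'$ has a smaller $\ell$ than $\theta$, the interval $(z+3\ell/4,z+\ell]$ shows that $\|\chi_{z,\theta}-\chi_{z,\theta'}\|\ge c$. If they have the same $\ell$, we claim that
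$$
\|\chi_{z,\theta}-\chi_{z,\theta'}\|^2\ge c\,(w/\ell)\min\{1,\,|\theta-\theta'|^2/w^2\}.\tag{18}
$$
To prove this, let $(1-s_{z+t,w})-b(1-s_{z+t',w'})$ have norm $\delta\sqrt w$ on the common support. Lemma 1(b), on intervals of length $w/2$, bounds its values at $z+t+jw$, $j=0,1,2$, by $C\delta$. For small $\delta$, taking reciprocals gives
$$1+e^j=b^{-1}+b^{-1}e^{(t-t')/w'}e^{jw/w'}+O(\delta).$$
The ratio of successive differences gives $w/w'=1+O(\delta)$. It follows that $b=1+O(\delta)$ and $t-t'=O(\delta w)$, which proves (18).

Consequently, $u^2\|\chi_{z,\theta}-\chi_{z,\theta'}\|^2$ is at least $cu$ for points in different boxes. For points in the same box at distance $j$ mesh lengths, it is at least $c\min(u,j^2)$.

**(g) Lower bound.** Fix $x\in\mathbb R$ and $k\in\{1,2,3\}$, and put $u^2=2(\tau_k+x)$. Let $\vartheta$ and $\phi\in[\pi/6,\pi/4]$ run over grids of mesh $1/u$. Let $z$ run over the retained sites of a fixed stretched subinterval, and let $\theta$ run over $\Gamma$. Define
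$$V_1=\{\chi_{0,\theta}\},\qquad V_2=\{e_{z,\vartheta}\},\qquad V_3=\{\cos\phi\;e_{z,\vartheta}+\sin\phi\;\chi_{z,\theta}\}.$$
The two summands in $V_3$ have disjoint supports, so all these vectors have norm one. The sizes of the families are of order $u^2\log u\log n$, $nu^4$ and $nu^7\log u\log n$, respectively. In each case $|V_k|\bar\Phi(u)\asymp e^{-x}$.

We check that (9) holds with $B=C$.

- For $k=1$, each support meets at most $u^C$ others, and (f) applies.
- For $k=2,3$, there are at most $u^C$ vectors at one site. By (17) and (f), their contribution is bounded. For $k=3$ we use that the squared distance is at least $c(|\phi-\phi'|^2+\|e-e'\|^2+\|\chi-\chi'\|^2)$.
- Vectors at different sites have inner product at most $\frac34+o(1)$, so each such term is at most $n^{-1/12}$. At most $n^{1/25}u^C$ of them occur.

By Proposition 2, with probability at least $(1+Ce^x)^{-1}$, some $v\in V_k$ has $L(uv)>\tau_k+x$.

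It remains to replace $uv$ by a network with $k$ units. Removing the restriction on $\psi_\vartheta$ changes the vector by $O(n^{-10})$. For $k=1$, replace the restricted plateau by $1-s_{t,w}$. For $k=3$, replace it by $s_{z+t_1,w_1}-s_{z+t,w}$, which reuses a unit of the bump.

Apart from terms $O(n^{-10})$, the resulting error is $O(u/\sqrt\ell)$ on an interval of length $O(\ell u^{-10})$ at $z$. On $[z+j\ell,z+(j+1)\ell]$, $j\ge3$, it is $O(u\ell^{-1/2}e^{-(j-2)\sqrt u/2})$. Its norm is thus $O(u^{-4})$.

The relevant partial sums of $m$ noise variables are at most $Cu\sqrt m$ with probability tending to one. For $k=3$ this was noted before (10). For $k=1$ the sums start at the left end, and it follows from the law of the iterated logarithm. Summation by parts shows that the replacement changes $L$ by $O(u^{-3})$.

We have found a network $h$ with $k$ units such that
$$
\operatorname{Prob}\big(L(h)\ge\tau_k+x-1\big)\ge(1+Ce^x)^{-1}-o(1).\tag{19}
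$$
Letting $x\to-\infty$ settles $r\le3$. For larger $r$, use $p$ separated subintervals, with $k=3$ in one of them if $r$ is odd, and $k=2$ in all the others. The inner products between the resulting networks are $o(1)$, so their values of $L$ add up. Their sum plus $\varphi_0$ has $K+r$ units. ∎

*Proof of Corollary 1.* For $k<K$, Lemma 2 and (11) give $T_n(k)\le-cn$ with probability tending to one, while $T_n(K)\ge0$. If $2\nu_n-\tau_2\to\infty$, then $r\nu_n-\tau_r\to\infty$ for all $r\ge1$, and Theorem 1 gives consistency.

Otherwise, $2\nu_n\le\tau_2+x-3$ along a subsequence, for some fixed $x$. Take $h_0$ from the model with $K$ units such that $L(h_0)\ge\max(0,T_n(K)-1)$. Add the bump $h$ of (19) with $k=2$. By (a), $\sup|h_0|=O_p(n^{-1/2})$, and $\sum_i|h(x_i)|=O(u)$. Hence $\langle h_0,h\rangle=o_p(1)$. So $T_n(K+2)-T_n(K)>2\nu_n$ with probability bounded away from zero. ∎

The closest earlier expansions of this precision concern step functions. For one step, the theorem of Darling and Erdős ([16]) gives $\log_2n+\frac12\log_3n+O_p(1)$; see also Hayasaka et al. ([17]). For the indicator of an interval, Siegmund and Venkatraman ([18]; see also [19]) obtain $\log n+\frac12\log_2n+O_p(1)$.

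Sigmoidal units exceed these values by $\log_4n$ and $\log_2n$, respectively. Approximating indicator functions, as in [1], therefore gives the right order but cannot give the full expansion. Note also that a third redundant unit contributes about $\frac52\log_2n$, whereas a single one contributes about $\log_2n$.

## 5 Conclusion

The likelihood ratio of a perceptron with unrestricted weights has been determined up to $O_p(1)$, for every true network and every number of redundant units. This precision yields the exact threshold for consistent selection by a penalty per hidden unit. The proof relies on Gaussian noise and on a scalar input whose density is bounded above and below. The limit distribution of $T_n(K+r)-\tau_r$, and the corresponding expansions for other noise models, have not been obtained here.

## A Lemmas for the Proof of Theorem 1

We first control one arbitrary unit added to a slow network.

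**Lemma 4.** *Let $J=[\alpha,\beta]\subset[0,n]$ with $|J|\ge\sqrt n$, and let $g$ be a slow network plus $bs_{t,w}$. Let $\lambda^-$ and $\lambda^+$ be the smallest powers of two that are at least $\max(R(\alpha),w,t-\alpha)$ and $\max(R(\beta),w,\beta-t)$, respectively. For a small constant $c_3$, the following hold.*

*(i) If $\min(\lambda^-,\lambda^+)>c_3|J|$, then $\sup_J|g|\le C\|g\|_J/\sqrt{|J|}$.*

*(ii) If $\lambda=\lambda^-\le c_3|J|$, write $g=m+v$ with $v=-b(1-s_{t,w})$. Then $\sup_J|m|\le C\|g\|_J/\sqrt{|J|}$, and at the design points of $J$,*
$$
|v(x)|\le C\|g\|_J\sqrt{R(\alpha)/\lambda}\;e^{-(x-\alpha)/(2\lambda)}.\tag{20}
$$
*The mirror image of (ii) holds for $\lambda^+$.*

By (3), the resulting envelopes have norm at most $C\sqrt{R(\alpha)+R(\beta)}$.

*Proof.* For (ii), we first prove (20) with $\|v\|_J$ in place of $\|g\|_J$. For $x\ge\alpha+2\lambda$, Lemma 1(c) on $[\alpha+\lambda,\alpha+2\lambda]$ gives the bound, even without the factor $R(\alpha)$. For smaller $x$, it is trivial if $\lambda=R(\alpha)$. Otherwise $\max(w,t-\alpha)>\lambda/2$, so $|v|\ge c|v(\alpha)|$ on $[\alpha,\alpha+\lambda/2]$. Hence
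$$
|v(x)|\le|v(\alpha)|\le C\|v\|_J/\sqrt\lambda.\tag{21}
$$

Let $J'$ be the right half of $J$. The tail bound gives $\|v\|_{J'}\le\delta\|v\|_J$, where $\delta\to0$ as $c_3\to0$. By (4) and Lemma 1(a),
$$\|m\|_J\le C\|m\|_{J'}\le C\|g\|_J+C\delta(\|g\|_J+\|m\|_J).$$
For small $c_3<c_2$, both $\|m\|_J$ and $\|v\|_J$ are therefore at most $C\|g\|_J$. Together with Lemma 1(a), this proves (ii).

For (i), Lemma 1(a) applies directly if $w\ge c_1c_3|J|/2$. Otherwise $t$ lies in $J$ at distance more than $c_3|J|/2$ from both ends, because $R\le n^{1/10}$. Lemma 1(b), on the interval of length $c_3|J|/2$ centered at $t$, gives $|b|\le C\|g\|_J/\sqrt{|J|}$. Then Lemma 1(a) bounds the slow part. ∎

Call a cell $[z,z+\ell)$ *interior* if $[z-3\ell,z+3\ell]\subset[0,n]$.

**Lemma 5.** *Let $I=[z,z+\ell)$ be a regular interior cell, and put $\eta=(\log\ell)^2$. Let $0<\varepsilon\le1$.*

*(i) The covering number $M(\ell,\varepsilon)$, at radius $\varepsilon\sqrt\ell$, of the units at $(z,\ell)$ satisfies*
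$$M(\ell,\varepsilon)\le C\varepsilon^{-2}\min\big\{(\log\ell)^C,\ \log(2/\varepsilon)+\varepsilon^{-1}\ell^{-1/4}\big\}.$$
*If $\varepsilon^2\ell\ge\eta$, then $M(\ell,\varepsilon)\le C\varepsilon^{-2}\log(2/\varepsilon)$. This last bound holds for every regular cell with $\ell\le n$.*

*(ii) For $k=2,3$, the cone of $k$-unit bumps at $(z,\ell)$ has covering number at most $C\ell^C\varepsilon^{-(3k-1)}$.*

*(iii) For the subcone in which every two units have span at least $\gamma\ell$, where $0<\gamma\le1$, the bound improves to $C_\gamma(\log\ell)^C\varepsilon^{-(3k-1)}$.*

*Proof.* Constant factors in the radii do not affect the bounds.

(i) Put $w_0=\max(\eta,\varepsilon^2\ell)$. Divide the parameters with $w\ge w_0$ into squares of side $\omega$ in which $w\in[\omega,2\omega]$, where $\omega=w_0,2w_0,\dots$. By (3), the map $(t,w)\mapsto s_{t,w}$ is $C\omega^{-1/2}$-Lipschitz on such a square. Each square needs $C\omega/(\varepsilon^2\ell)$ balls, and there are $C\ell/\omega$ squares for each $\omega$. The total is at most $C\varepsilon^{-2}\log(2\ell/w_0)$.

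Group the units with $w<w_0$ by cutting the range of centers into $C\ell/w_0$ intervals of length $w_0$. By (3), each group has diameter at most $C\sqrt{w_0}$. This finishes the case $\varepsilon^2\ell\ge\eta$, in which we have not used that $I$ is interior.

If $\varepsilon^2\ell<\eta$, the difference of two units in a group is a bump at scale $C_1\eta$. By (7), its norm is controlled by its values at $C\eta$ design points. By (V) with $d=2$, each group needs at most $C\eta^3/(\varepsilon^2\ell)$ balls. The total is $C(\log\ell)^C\varepsilon^{-2}$. In this case $(\log\ell)^C\le C'\varepsilon^{-1}\ell^{-1/4}$, so (i) follows.

(ii) The family has $3k-1$ parameters. On the unit ball, its values at the at most $C\ell$ design points of $I^*$ lie in $[-1,1]$. Apply (V) with precision $\varepsilon/\sqrt\ell$, and apply (7) to differences.

(iii) By (ii), we may assume that $\ell$ is large in terms of $\gamma$. Let $\|v\|\le1$, and call a unit *steep* if $w\le c_1\gamma\ell/4$. A steep unit is the only sharp unit in the interval of length $\gamma\ell/4$ around its center. By Lemma 1(b), its coefficient is $O(\ell^{-1/2})$.

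Write $v=\sum_{j\ne*}b_j(s_j-s_*)$, where $s_*$ is a widest unit. Replace each steep unit by an element of a net from (i). Round each steep coefficient $b_j$, $j\ne*$, to a multiple of $\varepsilon/\sqrt\ell$. This changes $v$ by at most $C\varepsilon$. There are $C(\log\ell)^C\varepsilon^{-2}$ choices per unit and $C/\varepsilon$ choices per coefficient. If all units are steep, the proof is complete.

Otherwise fix these choices. With $k'$ units that are not steep, there remain $3k'-1$ free parameters. The difference of two of the modified bumps has norm at most $C$ and all widths at least $c\ell$. By Lemma 1(a), it is $O(\ell^{-1/2})$ on $I^*$.

Take a sufficiently large constant number of equally spaced points in $I^*$. Any such difference is monotone between some two adjacent ones. By (4) and (7), its norm is at most $C\sqrt\ell$ times its largest absolute value at these points. So (V), applied to the bumps multiplied by $\sqrt\ell$, gives $C\varepsilon^{-(3k'-1)}$ classes of diameter $C\varepsilon$. The exponents add up to $3(k-k')+3k'-1=3k-1$. ∎

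We now define the three cones used in Section 4. Let $I=[z,z+\ell_1)$ be a regular cell with $10\ell_1\le\min(z,n-z)$.

- $\mathcal A_2(I)$ consists of the two-unit bumps whose pair has cell $I$.
- $\mathcal A_3(I)$ consists of the three-unit bumps in which $(s_1,s_2)$ is a pair of smallest span, has cell $I$, and $w_3+|t_3-z|\le\min(z,n-z)/10$.
- For a regular cell $[0,\lambda)$ with $\lambda\le c_3n$, the cone $\mathcal A_1(\lambda)$ consists of the multiples of $1-s_{t,w}$ with $\lambda/2<\max(t,w)\le\lambda$.

**Lemma 6.** *For $0<\varepsilon\le1$, large $y$ and $\kappa=\kappa(I)$,*
$$
\begin{aligned}
N(\mathcal A_1(\lambda),\varepsilon/\sqrt y)&\le C\,y^{3/2}(\log y)\,\varepsilon^{-C}&&\text{if }\lambda\ge y^3,\\
N(\mathcal A_2(I),\varepsilon/\sqrt y)&\le C\kappa^C\,y^{5/2}\,\varepsilon^{-5},\\
N(\mathcal A_3(I),\varepsilon/\sqrt y)&\le C\kappa^C\,y^5(\log y)\,\varepsilon^{-11}&&\text{if }y\ge\tfrac12\log n.
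\end{aligned}
$$

*Proof.* **One unit.** By (21), $|v(0)|\le C/\sqrt\lambda$ on the unit ball. The amplitude therefore needs $C\sqrt y/\varepsilon$ values, and the shape must be covered at radius $\varepsilon\sqrt{\lambda/y}$.

If $t<0$, then $w\in(\lambda/2,\lambda]$ and $v(x)/v(0)=(1+\zeta)/(\zeta+e^{x/w})$, where $\zeta=e^{t/w}\in(0,1)$. This shape is $C\sqrt\lambda$-Lipschitz in $(\zeta,w/\lambda)$, so it needs $Cy\varepsilon^{-2}$ balls.

If $t\ge0$, take $1-s_{t,w}$ as the shape. When $\varepsilon^2\lambda/y\ge(\log\lambda)^2$, Lemma 5(i) gives $Cy(\log y)\varepsilon^{-3}$ balls. Otherwise $\varepsilon\le y^{-1/2}$. The VC bound, with envelope $Ce^{-x/\lambda}$, then gives $C(\sqrt y/\varepsilon)^C\le C\varepsilon^{-2C}$ balls.

**Two units.** By the minimality of the cell, either $\kappa=\ell_1$ or the span exceeds $\ell_1/2$. Use Lemma 5(ii) in the first case and Lemma 5(iii) in the second.

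**Three units.** Let $\ell$ be the smallest power of two that is at least $\max(\ell_1,\,w_3+|t_3-z|)$. The cell $[z',z'+\ell)$ containing $I$ is regular and interior, and all three units are at $(z',\ell)$. Let $C_2$ be a large constant. If $\ell\le C_2\ell_1$, the dichotomy just used gives the bound $C\kappa^Cy^4\varepsilon^{-8}$.

Let $\ell>C_2\ell_1$ and $\|v\|\le1$. Write $v=v'+b(s_3-s_1)$ with $v'\in\mathcal A_2(I)$. Then $\|v'\|\le1+C|b|\sqrt\ell$. Suppose $t_3\ge z$; the other case is symmetric. On $J=[z+\ell/4,z+\ell/2]$ we have $(x-t_3)/w_3<1$ and $(x-t_1)/w_1\ge2$, so $s_1-s_3\ge c$ there. By (6), $\|v'\|_J\le\delta\|v'\|$, where $\delta\to0$ as $C_2\to\infty$. Hence
$$c|b|\sqrt\ell\le1+\delta(1+C|b|\sqrt\ell).$$
For large $C_2$, this gives $|b|\le C/\sqrt\ell$ and $\|v'\|\le C$.

We may now cover $v'$, $b$, $s_3$ and $s_1$ separately. Both units are covered at radius $\varepsilon\sqrt{\ell/y}$. By Lemma 5(i) for the cell $I$, the unit $s_1$ needs at most $C\kappa^C\varepsilon^{-2}(1+y\ell_1/\ell)$ balls. The product of the four counts is at most
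$$C\kappa^C\varepsilon^{-11}y^4\,m_\ell\,(1+y\ell_1/\ell),\qquad m_\ell=\min\big\{(\log\ell)^C,\ \log y+\sqrt y\,\ell^{-1/4}\big\}.$$

It remains to sum over the powers of two $\ell\in[\ell_1,n]$. Splitting at $\ell=y^2$ gives
$$\sum_\ell m_\ell\le C(\log y)^C+C\log n\,\log y\le Cy\log y.$$
Also $\sum_\ell m_\ell\,y\ell_1/\ell\le Cy(\log\ell_1)^C\le Cy\kappa^C$. This proves the last bound. ∎
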